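\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}
\newcommand{\bR}{\mathbf R}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
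\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\mathrm{tr}}

\title{\Large A Finite AAK Theorem at Exact Rank:\\
Exponential Sums, Frobenius Norm, and Spectral Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{Abstract.}
Let $\sigma_0\ge\sigma_1\ge\dots$ be the singular values of the $N\times N$
Hankel matrix of a complex sequence of length $2N-1$. We prove that the sequence
can be approximated by a sum of $r$ exponentials with root mean square error at
most $C\sigma_r$ and maximal error at most $C\sigma_r\log N$, where $C$ is an
absolute constant. The number of terms is not increased, and no spectral gap,
node separation or positivity is assumed. This determines the worst-case price of
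Hankel structure in low-rank approximation: the ratio between the optimal rank-$r$
Hankel error and the error of the truncated singular value decomposition has
exact order $N$, both in the Frobenius norm and in the spectral norm. If rank
$r+k$ is admitted, the exact order in the spectral norm is $N/(k+1)$.
The proof rests on a smoothly truncated and randomly perturbed matrix pencil.
\end{abstract}

\section{Introduction}

Approximating a Hankel matrix by one of low rank amounts to approximating a
sequence by a short sum of exponentials. This task underlies Prony's method,
system identification and singular spectrum analysis. In practice, the number of
terms is read off from the singular values of the Hankel matrix, and the first
neglected singular value is taken as an estimate of the attainable error.
For infinite Hankel matrices this is justified by the theorem of Adamjan, Arov
and Kre\u\i n (AAK) \cite{AAK}: in the operator norm, the structured and the
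unstructured approximation error are equal. For finite matrices the equality
fails. Knirsch, Petz and Plonka \cite{KPP} characterized the optimal solutions
for rank $1$, including the cases of equality, and raised the problem of higher
rank. We determine what the singular values guarantee for arbitrary rank.

\paragraph{Notation.}
Let $N\ge2$. The sequence $h=(h_j)_{j=0}^{2N-2}$ generates the Hankel matrix
$\bH=(h_{i+j})_{i,j=0}^{N-1}\in\C^{N\times N}$. As in \cite{KPP}, its singular
values are numbered $\sigma_0\ge\dots\ge\sigma_{N-1}$, so that $\sigma_r$ is the
spectral distance from $\bH$ to the matrices of rank at most $r$. We write
$\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\tr}$ for the spectral, Frobenius
and trace norm, $\bJ_N$ for the counteridentity, and $\mathcal H_r$ for the set
of complex $N\times N$ Hankel matrices of rank at most $r$.

The unit circle $\T$ carries the normalized measure $m$. The space $\PP_n$ of
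polynomials of degree at most $n$ is regarded as a subspace of $L^2(\T)$, with
inner product $\ip fg=\int f\bar g\,dm$ and norm $\|\cdot\|$. We identify
$p\in\PP_{N-1}$ with its coefficient vector $(p_j)\in\C^N$. The linear functional
$\ell$ with $\ell(z^j)=h_j$ then satisfies
\[
 p^T\bH q=\ell(pq),\qquad p,q\in\PP_{N-1}.
\]
The letter $C$ stands for absolute constants, which may change from line to line.

Let $P_+$ be the Riesz projection onto the frequencies $\ge0$. We use the
classical theorems of Kolmogorov and M.~Riesz in their Hilbert space valued form,
see \cite{Gra,Zyg}: for $g:\T\to\ell^2$, $t>0$ and $1<p\le\frac32$,
\begin{equation}\label{riesz}
 m\{\|P_+g\|_{\ell^2}>t\}\le\frac Ct\|g\|_{L^1},\qquad
 \|P_+g\|_{L^p}\le\frac C{p-1}\|g\|_{L^p}.
\end{equation}
We also use Bernstein's inequality $\|g'\|_{L^1}\le n\|g\|_{L^1}$ for scalar or
$\ell^2$-valued trigonometric polynomials of degree at most $n$. Derivatives are
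taken with respect to the angle.

\paragraph{Statement of the problem.}
Given $\bH$ and $0\le r<N$, we ask how accurately $h$ can be approximated by a
sequence $h'$ whose Hankel matrix $\bH'$ lies in $\mathcal H_r$, in terms of
$\sigma_r$ alone. We also ask for the size of the constants
\begin{equation}\label{kappa}
 \kappa_F(N):=\sup_{r,\bH}\ \min_{\bH'\in\mathcal H_r}
   \frac{\|\bH-\bH'\|_F}{(\sum_{j\ge r}\sigma_j^2)^{1/2}},\qquad
 \kappa_2(N,k):=\sup_{r,\bH}\ \min_{\bH'\in\mathcal H_{r+k}}
   \frac{\|\bH-\bH'\|_2}{\sigma_r},
\end{equation}
where $0\le k<N$ and the suprema run over all $r$ and all Hankel matrices with
$\sigma_r>0$. Multiplication by $\bJ_N$ transfers all statements to Toeplitz
matrices.

\paragraph{Main results.}
Theorem \ref{main} is a finite AAK theorem at the exact rank $r$ with an absolute
constant. For every $\bH$ it provides $\bH'\in\mathcal H_r$ with
\[
 \Big(\frac1{2N-1}\sum_{j=0}^{2N-2}|h_j-h_j'|^2\Big)^{1/2}\le C\sigma_r,
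 \qquad \max_j|h_j-h'_j|\le C\sigma_r\log N .
\]
The first estimate is optimal up to the value of $C$. The bounds involve neither
the large singular values nor the location of the nodes. Theorems \ref{main},
\ref{trade} and \ref{lower} together determine the order of both constants in
\eqref{kappa},
\begin{equation}\label{orders}
 \frac N9\le\kappa_F(N)\le CN,\qquad
 \frac{N}{12(k+1)}\le\kappa_2(N,k)\le\frac{CN}{k+1}.
\end{equation}
Corollary \ref{cadzow} treats unstructured input matrices. It extends a key lemma
in the analysis of Cadzow's algorithm in \cite{KPP} from rank $1$ to all ranks,
for square matrices and with a constant of optimal order.

\paragraph{Related approaches.}
Closest in aim is the work of Beylkin and Monz\'on \cite{BM}. They take the zeros
of a singular vector belonging to $\sigma_r$ as nodes. This represents $h$ up to
an error $\sigma_r$ by about $N$ exponentials, and they observed numerically that
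only about $r$ of the weights are significant. The connection of this method
with AAK theory is studied further in \cite{ACH}. Theorem \ref{main} proves, by
a different construction, that $r$ terms always suffice for a root mean square
error of this order.

For finite matrices, the rank-$1$ case is treated in \cite{Ant,KPP}, and the
distance to singular structured matrices in \cite{Rump}. For positive
semidefinite Toeplitz matrices, \cite{KLMMS} gives nearly optimal structured
approximations in the Frobenius norm, with increased rank and a small additive
error. For positive semidefinite Hankel matrices, Kapralov, Musco and Sheth
\cite{KMS} obtain the error $\varepsilon\|\bH\|$ with rank
$O(\log N\log(1/\varepsilon))$. We are not aware of published bounds in terms of
$\sigma_r$ and $N$ alone that cover general Hankel matrices and keep the rank.

Our construction starts from the matrix pencil method \cite{HS} and the Loewner
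framework \cite{MA}, where a pencil is truncated and its transfer function serves
as the approximant. Perturbation bounds for such methods typically contain
condition numbers of the pencil, see e.g.\ \cite{DP}. We avoid these by a random
perturbation. That randomness controls an inverse is an idea familiar from the
fractional moment method \cite{AM} and from smoothed analysis \cite{SST}. The
difficulty here is that the perturbation must be correspondingly small at those
points of $\T$ where all singular vectors with small singular values are small.
We also use the low displacement rank of Hankel matrices \cite{HR} and a standard
commutator estimate based on the Cayley transform. The lower bound is related to
the existence of truncated Toeplitz operators without bounded symbols
\cite{BCFMT}.

\paragraph{Organization of this paper.}
Section \ref{sec:shift} shows that a smooth cutoff onto the small singular values
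almost commutes with the shift, and constructs the families of polynomials that
carry the perturbation. In Section \ref{sec:pencil} we define the approximant and
estimate the symbol of its error. Section \ref{sec:exp} contains the main theorem,
and Section \ref{sec:spec} treats the spectral norm and the lower bounds.

\section{Small Singular Values and the Shift}\label{sec:shift}

In Sections \ref{sec:shift} and \ref{sec:pencil} we assume that $\bH$ is
invertible and that $\sigma_r=1$.

\subsection{A Smooth Spectral Cutoff}

Define the antilinear map $\cC p:=\overline{\bH p}$ on $\PP_{N-1}$, where the bar
acts on the coefficients. Since $\bH^T=\bH$, we have
\[
 \ell(pq)=\ip p{\cC q},\qquad \cC^2=\bH^*\bH .
\]
Let $\cN$ be the span of the eigenvectors of $\bH^*\bH$ with eigenvalues at most
$4$. Then $\cC\cN\subset\cN$, and $\|\cC p\|\le2\|p\|$ for $p\in\cN$. Fix once and
for all a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on
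$[-1,1]$ and vanishes outside $[-2,2]$. Put
\[
 \Pi:=\chi\big((\bH^*\bH)^{1/2}\big),\qquad
 \bR:=\Pi^T\bH\Pi=\bH\Pi^2,\qquad \cR:=\Pi\cC\Pi .
\]
The operator $\Pi$ commutes with $\cC$, its range lies in $\cN$, and
$p^T\bR q=\ip q{\cR p}$. At most $r$ singular values exceed $1$, so
\begin{equation}\label{rankR}
 \rank(\bH-\bR)\le r .
\end{equation}
We extend $\cC$, $\Pi$ and $\cR$ to $L^2(\T)$ by zero on $\PP_{N-1}^\perp$, and
denote multiplication by $z$ on $L^2(\T)$ by $Z$. The trace norm of an antilinear
operator is that of its composition with the conjugation of coefficients.

\begin{lemma}\label{comm}
The operators $F_j:=\cC^j\Pi$, $j\ge0$, satisfy
$\|ZF_j-F_jZ^{(-1)^j}\|_{\tr}\le C\,3^j$.
\end{lemma}

\begin{proof}
Let $\bX$ be the cyclic shift on $\C^N$, i.e., multiplication by $z$ modulo
$z^N-1$. The matrix $\bH\bX-\bX^{-1}\bH$ vanishes outside its last row and column.
It therefore has rank at most $2$, and so has $\bH^*\bX^{-1}-\bX\bH^*$. Hence the
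commutator of
\[
 \widehat\bH:=\begin{pmatrix}0&\bH^*\\ \bH&0\end{pmatrix}
 \qquad\text{and}\qquad \widehat\bX:=\diag(\bX,\bX^{-1})
\]
has rank at most $4$. The same holds for the commutator of $\widehat\bX$ with the
unitary matrix $\mathbf V:=(\widehat\bH-\mathrm i)(\widehat\bH+\mathrm i)^{-1}$.
The latter commutator has spectral norm at most $2$, however large $\bH$ is. Thus
$\|[\mathbf V^n,\widehat\bX]\|_{\tr}\le8|n|$ for all $n\in\mathbb Z$.

Write $t^j\chi(t)=f_j\big(\frac{t-\mathrm i}{t+\mathrm i}\big)$ with a smooth
function $f_j$ on $\T$. Its Fourier coefficients satisfy
\[
 \sum_n|n\hat f_j(n)|\le C\|f_j''\|_{L^2}\le C(j+1)^22^j\le C3^j,
\]
and therefore $\|[\widehat\bH^j\chi(\widehat\bH),\widehat\bX]\|_{\tr}\le C3^j$.
For even $j$, the upper left block of $\widehat\bH^j\chi(\widehat\bH)$ is $F_j$.
For odd $j$, its lower left block followed by conjugation is $F_j$. In both cases
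we obtain $\|\bX F_j-F_j\bX^{(-1)^j}\|_{\tr}\le C3^j$ on $\PP_{N-1}$. Replacing
$\bX$ by $Z$ adds two operators of rank at most $1$ and norm at most $2^{j+1}$.
\end{proof}

\subsection{The Pencil and Its Small Part}

We append an entry $h_{2N-1}$, which extends $\ell$ to $\PP_{2N-1}$, and put
$\alpha:=(h_{N+j})_{j=0}^{N-1}$ and $\beta:=(h_j)_{j=0}^{N-1}$. Then
\begin{equation}\label{shiftform}
 \ell(zpq)=\ip{zp}{\cC q}+p_{N-1}\,\alpha^Tq,\qquad p,q\in\PP_{N-1}.
\end{equation}
The new entry is chosen as follows. Take a unit vector $e\in\cN$ such that
$p_{N-1}=0$ for all $p\in\cN$ orthogonal to $e$. If $e_{N-1}\ne0$, choose
$h_{2N-1}$ such that $\ell(ze^2)=0$. Otherwise let $h_{2N-1}=0$. For $p,q\in\cN$,
formula \eqref{shiftform} and symmetry give $|\ell(zpq)|\le2\|p\|\|q\|$ whenever
$p_{N-1}=0$ or $q_{N-1}=0$. Splitting off the components along $e$, we find
$|\ell(zpq)|\le6\|p\|\|q\|$ for all $p,q\in\cN$. By \eqref{shiftform} again,
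\begin{equation}\label{C1}
 \ell(zpq)=\ip p{\cC_1q}\quad(p,q\in\cN),\qquad
 \cC_1=P_\cN Z^{-1}\cC+\mathcal D .
\end{equation}
Here $P_\cN$ is the orthogonal projection onto $\cN$, and $\mathcal D:\cN\to\cN$
is antilinear, of rank at most $1$ and of norm at most $8$.

We consider the symmetric matrix pencils
\[
 \bM(\zeta):=(h_{i+j+1}-\zeta h_{i+j})_{i,j=0}^{N-1},\qquad
 \bL(\zeta):=\Pi^T\bM(\zeta)\Pi,\qquad \bM_0(\zeta):=\bM(\zeta)-\bL(\zeta).
\]
Note that $p^T\bM(\zeta)q=\ell((z-\zeta)pq)$, and that the coefficient of $\zeta$
in $\bM_0(\zeta)$ is $\bR-\bH$. For $\zeta\in\T$, the Dirichlet kernel
$K_\zeta:=(z^N-\zeta^N)/(z-\zeta)\in\PP_{N-1}$ satisfies
\begin{equation}\label{dir}
 \bM(\zeta)K_\zeta=\alpha-\zeta^N\beta,\qquad
 \ip{K_\zeta}p=\zeta^{N-1}\overline{p(\zeta)}\quad(p\in\PP_{N-1}).
\end{equation}
Finally, for $u\in\PP_N$ we define $b_u\in\PP_{N-1}$ by
\begin{equation}\label{bu}
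 \ip q{b_u}=\ell(uq)-\ip q{\cR u},\qquad q\in\PP_{N-1}.
\end{equation}

The next lemma factors $\bL(\zeta)K_\zeta$ through square summable families of
polynomials. The essential point is the \emph{pointwise} domination in (c), since
the function $U$ may be arbitrarily small on parts of $\T$.

\begin{lemma}\label{fam}
There exist finitely many $a_i\in\cN$ and $v_i\in\PP_N$, and countable families
$\cU$ in $\PP_N$ and $\cA$ in $\PP_{N-1}$, with the following properties.
\begin{enumerate}
\item[(a)] For $\zeta\in\T$ and $q\in\PP_{N-1}$ we have
 $q^T\bL(\zeta)K_\zeta=\zeta^N\sum_i\ip q{a_i}\,\overline{v_i(\zeta)}$.
\item[(b)] The family $\cA$ consists of the $a_i$, the $b_u$ with $u\in\cU$, the
 polynomial $\cR1$, and a basis of $\cN$.
\item[(c)] The function $U:=\sum_{u\in\cU}|u|^2$ satisfies $\int U\,dm\le C$ and
 \[
  \sum_i|v_i(\zeta)|^2+\sum_{a\in\cA}|a(\zeta)|^2\le C\,U(\zeta),
  \qquad\zeta\in\T .
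 \]
\end{enumerate}
\end{lemma}

\begin{proof}
1.\ For a pair $w=(p,p')\in\cN\times\cN$ put
\[
 u_w:=zp-p'\in\PP_N,\qquad Sw:=(\cC p',\cC p).
\]
Call $w$ \emph{admissible} if $\alpha^Tp=\beta^Tp=0$. Let $P_0$ be the orthogonal
projection of $\cN$ onto the orthogonal complement in $\cN$ of
$\{p\in\cN:\alpha^Tp=\beta^Tp=0\}$. It has rank at most $2$. Define seminorms by
\[
 |w|^2:=\|u_w\|^2+\|P_0p\|^2,\qquad \nu(w)^2:=\sum_{j\ge0}16^{-j}|S^jw|^2 .
\]
Since $\cC$ has norm at most $2$ on $\cN$, we have
\begin{equation}\label{nu}
 |w|\le\nu(w)\le C(\|p\|+\|p'\|),\qquad \nu(Sw)\le4\nu(w).
\end{equation}

2.\ Define the antilinear map $\cT q:=(\Pi\cC_1\Pi q,\ \Pi\cC\Pi q)$. From
\eqref{C1} and \eqref{dir} we obtain, for $\zeta\in\T$,
\begin{equation}\label{LK}
 q^T\bL(\zeta)K_\zeta
 =\ip{K_\zeta}{\Pi\cC_1\Pi q}-\zeta\ip{K_\zeta}{\Pi\cC\Pi q}
 =\zeta^N\,\overline{u_{\cT q}(\zeta)} .
\end{equation}
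The formula for $\cC_1$ in \eqref{C1} gives
\[
 u_{S^j\cT q}=\begin{cases}
 (ZF_j-F_jZ)Z^{-1}\cC\Pi q+ZF_j\mathcal D\Pi q, & j\text{ even},\\[2pt]
 (ZF_j-F_jZ^{-1})\cC\Pi q-F_j\mathcal D\Pi q, & j\text{ odd}.
 \end{cases}
\]
By Lemma \ref{comm}, the map $q\mapsto u_{S^j\cT q}$ has trace norm at most
$C3^j$. The map that applies $P_0$ to the first component of $S^j\cT q$ has rank
at most $2$ and norm at most $C2^j$. Make all these maps linear by conjugating
where necessary, and stack them with the weights $4^{-j}$. This yields a linear
operator $Y$ on $\cN$ with $\|Yq\|=\nu(\cT q)$ and $\|Y\|_{\tr}\le C$.

The right singular vectors of $Y$ form an orthonormal basis $(e_i)$ of $\cN$ for
which the numbers $s_i:=\nu(\cT e_i)$ satisfy $\sum_is_i\le C$. For $s_i>0$ put
\[
 a_i:=\sqrt{s_i}\,e_i,\qquad w_i:=\cT e_i/\sqrt{s_i},\qquad v_i:=u_{w_i}.
\]
Then $\sum_i\|a_i\|^2=\sum_i\nu(w_i)^2\le C$. Since $\cT$ vanishes on
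$\cN^\perp$, and $u_{\cT e_i}=0$ if $s_i=0$, we have
$u_{\cT q}=\sum_i\ip{a_i}q\,v_i$. Now (a) follows from \eqref{LK}.

3.\ Consider the four maps
\[
 T_1w:=(p-P_0p,\,p'),\quad T_2w:=(0,P_0p),\quad T_3w:=Sw,\quad
 T_4w:=(0,\cR u_w).
\]
By \eqref{nu} there is an absolute constant $\gamma\ge1$ with
$\nu(T_nw)\le\gamma\nu(w)$ for $n=1,\dots,4$. Let $\cW_0$ consist of the pairs
$w_i$, the pairs $(0,a_i)$, the pair $(0,\cR1)$, and the pairs $(0,e_i/N)$ for all
basis vectors $e_i$. Then $\sum_{w\in\cW_0}\nu(w)^2\le C$. Let $\cW$ be the family
of all pairs
\[
 (4\gamma)^{-j}\,T_{n_1}\cdots T_{n_j}w,\qquad
 w\in\cW_0,\quad j\ge0,\quad n_1,\dots,n_j\in\{1,2,3,4\},
\]
counted with multiplicity. The words of length $j$ contribute at most $C4^{-j}$
to $\sum_{w\in\cW}\nu(w)^2$. Hence $V:=\sum_{w\in\cW}|u_w|^2$ satisfies
$\int V\,dm\le C$. By construction, we have pointwise on $\T$
\begin{equation}\label{closed}
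 \sum_{w\in\cW}|u_{T_nw}|^2\le(4\gamma)^2V,\qquad
 \sum_{w\in\cW}|u_{T_{n'}T_nw}|^2\le(4\gamma)^4V,\qquad 1\le n,n'\le4 .
\end{equation}

Let $\cU$ consist of the polynomials $u_{T_1w}$ and $u_{T_2w}$ with $w\in\cW$, and
define $\cA$ by (b) with the basis $(e_i/N)$. Since $u_w=u_{T_1w}-zu_{T_2w}$, we
have $V/2\le U\le CV$. In particular, $\int U\,dm\le C$. Up to sign, the $v_i$,
the $a_i$, $\cR1$ and the $e_i/N$ are the polynomials $u_w$ with $w\in\cW_0$, so
the sum of their squared moduli is at most $V$.

It remains to estimate the $b_u$. Every $u\in\cU$ has the form $u=u_w$ with an
admissible pair $w=(p,p')$. For such a pair, $\alpha^Tp=0$ and
$(\cC p)(0)=\overline{\beta^Tp}=0$. Thus \eqref{shiftform} gives
$\ell(u_wq)=\ip q{z^{-1}\cC p-\cC p'}$, where $z^{-1}\cC p\in\PP_{N-1}$. Therefore
\[
 b_{u_w}=-z^{-1}u_{T_3w}+u_{T_4w},
\]
and \eqref{closed} implies $\sum_{u\in\cU}|b_u|^2\le CV\le CU$. This proves (c).
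\end{proof}

\section{A Randomly Perturbed Matrix Pencil}\label{sec:pencil}

We keep the families of Lemma \ref{fam} and define the $N\times N$ matrix
$\bB:=\big(\sum_{a\in\cA}\bar a\,a^T\big)^{1/2}$. It satisfies
\begin{equation}\label{B}
 \|\bB^Tq\|^2=\sum_{a\in\cA}|\ip qa|^2 .
\end{equation}
Consequently, any functional $q\mapsto\sum_{a\in\cA}c_a\ip qa$ can be written as
$\xi^T\bB^Tq$ with $\|\xi\|\le\|c\|_{\ell^2}$.

Let $g$ be the $\ell^2$-valued trigonometric polynomial with the components
\[
 1,\qquad U,\qquad \bar z\,u\,\bar a\quad(u\in\cU,\ a\in\cA),\qquad
 u\,\overline{(v_i-v_i(0))}\quad(u\in\cU,\text{ all }i).
\]
Its degree is at most $N$. Lemma \ref{fam}(c) and the Cauchy--Schwarz inequality
show that
\begin{equation}\label{g}
 \|g\|_{L^1}\le C .
\end{equation}
All errors will be measured against the function
\[
 \Xi(\zeta):=\|(P_+g)(\zeta)\|_{\ell^2}.
\]
Note that $\Xi\ge1$ and $U\le2|P_+U|\le2\Xi$. Moreover, $U$ is a nonzero
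trigonometric polynomial and thus has only finitely many zeros on $\T$.

The vectors $\alpha$ and $\beta$ can be arbitrarily large. The next lemma shows
that they are nevertheless under control on approximate null vectors of $\bM_0$.

\begin{lemma}\label{key}
Let $\zeta\in\T$ with $U(\zeta)>0$.
\begin{enumerate}
\item[(a)] There are $y_1,y_2\in\C^N$ of norm at most $C\sqrt{U(\zeta)}$ with
 $\bB^TK_\zeta=y_1$ and $\bL(\zeta)K_\zeta=\bB y_2$.
\item[(b)] There are $\lambda_\alpha,\lambda_\beta\in\C^{2N}$ of norm at most
 $C\,\Xi(\zeta)/\sqrt{U(\zeta)}$ such that all $\delta,t\in\C^N$ with
 $\bM_0(\zeta)\delta=\bB t$ satisfy
 \[
  \alpha^T\delta=\lambda_\alpha^T\binom{\bB^T\delta}t,\qquad
  \beta^T\delta=\lambda_\beta^T\binom{\bB^T\delta}t .
 \]
\end{enumerate}
\end{lemma}

\begin{proof}
1.\ Part (a) follows from \eqref{dir}, \eqref{B} and Lemma \ref{fam}.

2.\ For $u\in\cU$ let $x_u:=(u-u(\zeta))/(z-\zeta)\in\PP_{N-1}$. Then
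\[
 x_u^T\bM(\zeta)\delta=\ell(u\delta)-u(\zeta)\,\beta^T\delta .
\]
For any polynomial $f$, the integral $\int f(\omega)\omega^{1-N}K_\omega\,dm(\omega)$
is the orthogonal projection of $f$ onto $\PP_{N-1}$. We represent $x_u$ in this
way and insert $\bL(\zeta)=\bL(\omega)+(\omega-\zeta)\bR$ under the integral.
Lemma \ref{fam}(a) and $(\omega-\zeta)x_u(\omega)=u(\omega)-u(\zeta)$ yield
\[
 x_u^T\bL(\zeta)\delta=\sum_i\ip{zx_u}{v_i}\ip\delta{a_i}
   +\ip\delta{\cR u}-u(\zeta)\ip\delta{\cR1}.
\]
We subtract the two identities and use \eqref{bu} and $\bM_0(\zeta)\delta=\bB t$.
This gives
\begin{equation}\label{glue}
 u(\zeta)\,\beta^T\delta=\ip\delta{b_u}+u(\zeta)\ip\delta{\cR1}
   -\sum_i\ip{zx_u}{v_i}\ip\delta{a_i}-(\bB^Tx_u)^Tt .
\end{equation}
The $j$-th coefficient of $x_u$ is $\sum_{n>j}u_n\zeta^{n-j-1}$. Hence
\[
 \ip{x_u}a=P_+(\bar z\,u\,\bar a)(\zeta),\qquad
 \ip{zx_u}{v_i}=P_+\big(u\,\overline{(v_i-v_i(0))}\big)(\zeta),
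\]
and therefore
\[
 \sum_{u\in\cU}\|\bB^Tx_u\|^2+\sum_{u\in\cU}\sum_i|\ip{zx_u}{v_i}|^2
 \le\Xi(\zeta)^2 .
\]
Multiply \eqref{glue} by $\overline{u(\zeta)}/U(\zeta)$ and sum over $u\in\cU$.
By Lemma \ref{fam}(b), \eqref{B} and the Cauchy--Schwarz inequality, we obtain
$\beta^T\delta=\xi^T\bB^T\delta+\eta^Tt$, where $\xi,\eta$ do not depend on
$\delta,t$ and
\[
 \|\xi\|\le\frac{1+\sqrt{U(\zeta)}+\Xi(\zeta)}{\sqrt{U(\zeta)}},\qquad
 \|\eta\|\le\frac{\Xi(\zeta)}{\sqrt{U(\zeta)}} .
\]
Since $1+\sqrt U\le C\,\Xi$, this is the assertion for $\beta$.

3.\ By \eqref{dir} and (a),
\[
 \alpha^T\delta-\zeta^N\beta^T\delta
 =K_\zeta^T\big(\bM_0(\zeta)+\bL(\zeta)\big)\delta=y_1^Tt+y_2^T\bB^T\delta .
\]
Since $\sqrt U\le2\,\Xi/\sqrt U$, the assertion for $\alpha$ follows.
\end{proof}

Let $\bG_1,\bG_2$ be independent $N\times N$ matrices with independent standard
complex Gaussian entries, and put $\bW:=\bG_2\bG_1^{-1}$. The graph
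$\Gamma:=\{(x,\bW x):x\in\C^N\}$ is a uniformly distributed $N$-dimensional
subspace of $\C^{2N}$. The following estimate does not depend on the dimension.

\begin{lemma}\label{rand}
The matrices $\bW$ and $\bW^T$ have the same distribution. Let
$\mathcal G\subset\C^{2N}$ be a fixed subspace of dimension $N$. Then the
projection $\mathbf P$ onto $\mathcal G$ along $\Gamma$ exists almost surely, and
all fixed $\lambda,y\in\C^{2N}$ satisfy
\[
 \E\,|\lambda^T\mathbf Py|^{3/2}\le C\,(\|\lambda\|\,\|y\|)^{3/2}.
\]
\end{lemma}

\begin{proof}
The graph of $\bW^T$ is the image of $\Gamma^\perp$ under the antiunitary map
$(x,x')\mapsto(\bar x',-\bar x)$. It is therefore uniformly distributed, too.

By unitary invariance we may assume that $\mathcal G=\{0\}\times\C^N$. Then
$\mathbf P(x,x')=(0,x'-\bW x)$. It suffices to estimate $\mu^T\bW x$ for unit
vectors $\mu,x$, and by invariance we may take $x$ to be the first basis vector.
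Given $\bG_1$, the variable $\mu^T\bW x$ is a complex Gaussian with standard
deviation $\|\bG_1^{-1}x\|$. The reciprocal of this norm is the distance from the
first row of $\bG_1$ to the span of the other rows, which is distributed as the
modulus of a standard complex Gaussian. Thus $|\mu^T\bW x|$ is distributed as the
modulus of a quotient of two independent standard complex Gaussians. It exceeds
$t$ with probability $1/(1+t^2)$, so its moment of order $3/2$ is a finite
absolute constant.
\end{proof}

We can now construct the approximant.

\begin{theorem}\label{symbol}
Let $\bH$ be an invertible Hankel matrix with $\sigma_r=1$. There is a random
function $\varphi$, almost surely in $L^{3/2}(\T)$, with the following properties.
\begin{enumerate}
\item[(a)] For all but finitely many $\zeta\in\T$ we have
 $\E|\varphi(\zeta)|^{3/2}\le C\,\Xi(\zeta)^{3/2}$.
\item[(b)] Almost surely, the sequence
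 \[
  h'_j:=h_j-\int\zeta^j\varphi(\zeta)\,dm(\zeta),\qquad j=0,\dots,2N-2,
 \]
 generates a matrix $\bH'\in\mathcal H_r$. More precisely, its functional $\ell'$
 vanishes on $Q\,\PP_{2N-2-r}$ for some nonzero $Q\in\PP_r$.
\end{enumerate}
\end{theorem}

\begin{proof}
1.\ Put $\bM_\bW(\zeta):=\bM_0(\zeta)-\bB\bW\bB^T$. Fix $\zeta\in\T$ with
$U(\zeta)>0$ and $\det\bM(\zeta)\ne0$. Since $\bH$ is invertible, this excludes
only finitely many points. The family $\cA$ contains a basis of $\cN$, so
$\bL(\zeta)=\bB\bW_\zeta\bB^T$ for some matrix $\bW_\zeta$. Thus
$\det\bM_\bW(\zeta)$ is a polynomial in the entries of $\bW$ that does not vanish
at $\bW=-\bW_\zeta$. Hence $\bM_\bW(\zeta)$ is almost surely invertible, and
\[
 Q(z):=\det\bM_\bW(z)
\]
is almost surely not the zero polynomial. It also follows that the $N\times2N$
matrix $(\bM_0(\zeta),\ \bB)$ has rank $N$. Therefore
\[
 \big\{(\bB^T\delta,\,t):\ \bM_0(\zeta)\delta=\bB t\big\}
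\]
is contained in an $N$-dimensional subspace $\mathcal G$ of $\C^{2N}$, which does
not depend on $\bW$.

2.\ Define
\[
 \delta_\bW:=K_\zeta-\bM_\bW(\zeta)^{-1}(\alpha-\zeta^N\beta),\qquad
 s:=\bB^T\delta_\bW .
\]
By \eqref{dir} and Lemma \ref{key}(a) we have
$\bM_\bW(\zeta)\delta_\bW=-\bB y_2-\bB\bW y_1$, that is,
\[
 \bM_0(\zeta)\delta_\bW=\bB t,\qquad t:=-y_2-\bW(y_1-s).
\]
Thus $(s,t)\in\mathcal G$. With $y:=(y_1,-y_2)$ we find
$y-(s,t)=(y_1-s,\ \bW(y_1-s))\in\Gamma$. Hence $(s,t)=\mathbf Py$ with the
projection of Lemma \ref{rand}. The vectors $y$, $\lambda_\alpha$ and
$\lambda_\beta$ are not random, and Lemma \ref{key} bounds both
$\|\lambda_\alpha\|\|y\|$ and $\|\lambda_\beta\|\|y\|$ by $C\,\Xi(\zeta)$. We
conclude that
\begin{equation}\label{mom}
 \E|\alpha^T\delta_\bW|^{3/2}+\E|\beta^T\delta_\bW|^{3/2}
 \le C\,\Xi(\zeta)^{3/2}.
\end{equation}

3.\ We set
\[
 \varphi(\zeta):=\zeta^{1-2N}\big(\alpha^T\delta_\bW+\zeta^N\beta^T\delta_{\bW^T}\big).
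\]
Since $\bW^T$ has the same distribution as $\bW$, part (a) follows from
\eqref{mom}. By Fubini's theorem, $\varphi\in L^{3/2}(\T)$ almost surely.

4.\ Let $\rho_\alpha:=\alpha^T\bM_\bW^{-1}\alpha$ and
$\rho_\beta:=\beta^T\bM_\bW^{-1}\beta$. Since $\bM_{\bW^T}=\bM_\bW^T$, the mixed
terms $\zeta^N\alpha^T\bM_\bW^{-1}\beta$ in $\varphi$ cancel, and
\[
 \varphi(\zeta)=\sum_{j=0}^{2N-1}h_j\zeta^{-j}
   -\zeta^{1-2N}\rho_\alpha(\zeta)+\zeta\rho_\beta(\zeta).
\]
Consequently,
\[
 \ell'(F)=\int F(\zeta)\big(\zeta^{1-2N}\rho_\alpha(\zeta)
   -\zeta\rho_\beta(\zeta)\big)\,dm(\zeta),\qquad F\in\PP_{2N-2}.
\]
By \eqref{rankR}, every minor of $\bM_\bW(z)$ has degree at most $r$ in $z$.
Hence $Q$, $Q\rho_\alpha$ and $Q\rho_\beta$ belong to $\PP_r$. Let $F=Qf$ with
$f\in\PP_{2N-2-r}$. Then $\zeta^{1-2N}F\rho_\alpha$ contains only negative powers
of $\zeta$, and $\zeta F\rho_\beta$ only positive ones. Thus $\ell'(F)=0$. In
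particular, the kernel of $\bH'$ contains the space $Q\,\PP_{N-1-r}$ of dimension
$N-r$.
\end{proof}

\section{Approximation by Exponential Sums and in the Frobenius Norm}
\label{sec:exp}

We now drop the assumptions on $\bH$ and state the main theorem.

\begin{theorem}\label{main}
Let $\bH\in\C^{N\times N}$ be the Hankel matrix generated by $h$, and let
$0\le r<N$. Then there is a sequence $h'$ with Hankel matrix
$\bH'\in\mathcal H_r$ such that
\begin{align}
 \Big(\frac1{2N-1}\sum_{j=0}^{2N-2}|h_j-h_j'|^2\Big)^{1/2}&\le C\sigma_r,
   \label{rms}\\
 \max_{0\le j\le2N-2}|h_j-h'_j|&\le C\sigma_r\log N,\label{sup}\\
 \|\bH-\bH'\|_2\le\|\bH-\bH'\|_F&\le CN\sigma_r .\label{frob}
\end{align}
If $\sigma_r>0$, then $h'$ can be chosen of the form $h'_j=\sum_{i=1}^rc_iz_i^j$
with $c_i,z_i\in\C$.
\end{theorem}

\begin{proof}
1.\ If $\sigma_r=0$, we take $h'=h$. Otherwise we may replace $\bH$ by an
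invertible matrix $\bH+\varepsilon\bJ_N$ with $0\le\varepsilon\le\sigma_r/2$,
which only affects the constants. After scaling, $\sigma_r=1$, and Theorem
\ref{symbol} applies.

2.\ Let $q\ge3$ and $p:=q/(q-1)\in(1,\frac32]$. Since $g$ has degree at most $N$,
we have $\|g\|_{L^\infty}\le(2N+1)\|g\|_{L^1}$, and \eqref{g} gives
$\|g\|_{L^p}\le C(2N+1)^{1/q}$. By the Hausdorff--Young inequality, Theorem
\ref{symbol}(a) and \eqref{riesz},
\[
 \E\|h-h'\|_{\ell^q}\le\E\|\varphi\|_{L^p}\le C\|\Xi\|_{L^p}
 \le C\,q\,(2N+1)^{1/q}.
\]
By Markov's inequality, with probability at least $1/3$ the norm
$\|h-h'\|_{\ell^q}$ is at most three times this bound both for $q=3$ and for
$q=3+\log N$. The first choice and H\"older's inequality give \eqref{rms}, and the
second gives \eqref{sup}. Each entry of $h-h'$ occurs at most $N$ times in
$\bH-\bH'$, so \eqref{frob} follows from \eqref{rms}.

3.\ The annihilator of $Q\,\PP_{2N-2-r}$ in the dual of $\PP_{2N-2}$ has dimension
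$r$ for every nonzero $Q\in\PP_r$, and hence depends continuously on $Q$. If $Q$
has $r$ distinct zeros $z_i$, it is spanned by the evaluations at these zeros.
Such polynomials are dense in $\PP_r$, so an arbitrarily small change turns $h'$
into a sum of $r$ exponentials.
\end{proof}

As in \cite{KPP}, one may also start from an unstructured matrix $\bA$. Let
$P(\bA)$ denote the Hankel matrix obtained by averaging $\bA$ along its
counterdiagonals.

\begin{corollary}\label{cadzow}
Every $\bA\in\C^{N\times N}$ satisfies
\[
 \min_{\bH'\in\mathcal H_r}\|\bA-\bH'\|_F
 \le CN\big(\sigma_r(\bA)+\|\bA-P(\bA)\|_F\big).
\]
\end{corollary}

\begin{proof}
Apply \eqref{frob} to $P(\bA)$ and use
$\sigma_r(P(\bA))\le\sigma_r(\bA)+\|\bA-P(\bA)\|_2$.
\end{proof}

\begin{remark}
For $\rank\bA\le r$, the corollary says that a low-rank matrix which is nearly
Hankel is near a low-rank Hankel matrix. For $r=1$, with a constant depending on
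the dimensions, this is \cite[Lemma 5.4]{KPP}. Cadzow's algorithm \cite{Cad}
alternates between $P$ and the truncated singular value decomposition, and its
rank-$r$ iterates $\bA_j$ are in general not Hankel. The corollary guarantees a
matrix in $\mathcal H_r$ within distance $CN\|\bA_j-P(\bA_j)\|_F$ of $\bA_j$.
Thus it supplies a stopping criterion for every rank.
\end{remark}

\section{Approximation in the Spectral Norm}\label{sec:spec}

\subsection{Trading Rank for Accuracy}

The function $\Xi$ can be large only on a small set. If additional rank is
available, the corresponding part of the error can be removed.

\begin{theorem}\label{trade}
Let $\bH\in\C^{N\times N}$ be a Hankel matrix and $0\le r,k<N$. Then there is
$\bH''\in\mathcal H_{r+k}$ with
\[
 \|\bH-\bH''\|_2\le\frac{CN}{k+1}\,\sigma_r .
\]
\end{theorem}

\begin{proof}
As before, we may assume that $\bH$ is invertible and $\sigma_r=1$. Take $\varphi$
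and $\bH'$ from Theorem \ref{symbol}. Divide $\T$ into $N$ arcs $I_j$ of equal
length, and put
\[
 \Xi_j:=\sup_{I_j}\Xi,\qquad \mu_j:=N\int_{I_j}|\varphi|\,dm .
\]

1.\ Consider the Hilbert space valued function
$\tilde g:=\big((4\pi/N)^ng^{(n)}/n!\big)_{n\ge0}$. Bernstein's inequality and
\eqref{g} give $\|\tilde g\|_{L^1}\le C$. Taylor expansion of $P_+g$ and the
Cauchy--Schwarz inequality give $\Xi_j\le2\|(P_+\tilde g)(\zeta)\|$ for every
$\zeta\in I_j$. By \eqref{riesz}, at most $CN/t$ of the numbers $\Xi_j$ exceed
$t$. In other words, the $i$-th largest of them is at most $CN/i$. Theorem
\ref{symbol}(a) and Jensen's inequality yield $\E\mu_j^{3/2}\le C\,\Xi_j^{3/2}$.
Hence
\[
 \sum_j\Pr(\mu_j>t)\le\sum_{i\ge1}\min\Big\{1,\ C\Big(\frac N{it}\Big)^{3/2}\Big\}
 \le\frac{CN}t,\qquad t>0 .
\]
Let $n_j$ be the least integer $n\ge0$ with $\mu_j\le2^nt$. Then
\[
 \E\sum_jn_j=\sum_{n\ge0}\sum_j\Pr(\mu_j>2^nt)\le\frac{CN}t .
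\]
For $t:=C_0N/(k+1)$ with a sufficiently large absolute constant $C_0$, this is
less than $k+1$. We fix a realization with $\sum_jn_j\le k$.

2.\ For $F\in\PP_{2N-2}$, let $\tau_jF$ be the sum of the first $n_j$ terms of the
Taylor series of $F$, in the angular variable, at the midpoint of $I_j$. The
functional $\ell_j(F):=\int_{I_j}(\tau_jF)\varphi\,dm$ vanishes if $F$ has a zero
of order $n_j$ at this midpoint. Its Hankel matrix therefore has rank at most
$n_j$, and $\ell'':=\ell'+\sum_j\ell_j$ generates a matrix
$\bH''\in\mathcal H_{r+k}$. By Taylor's formula,
\[
 |(\ell-\ell'')(F)|
 \le\sum_j\frac{\mu_j}N\,\frac{(\pi/N)^{n_j}}{n_j!}\sup_{I_j}|F^{(n_j)}|
 \le t\sum_{n\ge0}\frac{(2\pi/N)^n}{n!}\cdot\frac1N\sum_j\sup_{I_j}|F^{(n)}| .
\]
Bernstein's inequality gives
\[
 \frac1N\sum_j\sup_{I_j}|F^{(n)}|
 \le\|F^{(n)}\|_{L^1}+\frac{2\pi}N\|F^{(n+1)}\|_{L^1}
 \le(1+4\pi)(2N)^n\|F\|_{L^1}.
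\]
Thus $|(\ell-\ell'')(F)|\le Ct\|F\|_{L^1}$. Taking $F=pq$, we obtain
$|p^T(\bH-\bH'')q|\le Ct\|p\|\|q\|$ for all $p,q\in\PP_{N-1}$.
\end{proof}

\subsection{Optimality of the Bounds}

\begin{theorem}\label{lower}
Let $k\ge0$, $d:=4k+2$, $L:=\lfloor N/d\rfloor\ge2$ and $r:=N-d$. For every
$\kappa<\cot\frac\pi{2L}$ there is a real $N\times N$ Hankel matrix $\bH$ with
$\sigma_r>0$ such that
\[
 \|\bH-\bH'\|_2>\kappa\,\sigma_r\qquad\text{for all }\bH'\in\mathcal H_{r+k}.
\]
\end{theorem}

\begin{proof}
1.\ Let $\theta:=\pi/L$ and $s(w):=\sum_{j=1}^{L-1}\sin(j\theta)\,w^{j-1}$. Put
\[
 Q:=c\,z^{N-dL}(z^d+1)\,s(z^d),\qquad
 \tilde Q:=c\,z^{N-dL}(z^d-1)\,s(z^d),
\]
where $c>0$ is chosen such that $\|Q\|=1$. Both polynomials have degree $r$. For
$j=0,\dots,L-1$, the $j$-th coefficients of $(w+1)s(w)$ and $(w-1)s(w)$ are
\[
 2\cos\tfrac\theta2\,\sin\big((j+\tfrac12)\theta\big)\qquad\text{and}\qquad
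 -2\sin\tfrac\theta2\,\cos\big((j+\tfrac12)\theta\big).
\]
Hence $\|\tilde Q\|=\tan\frac\theta2$. The exponents occurring in $Q$ and
$\tilde Q$ lie in one residue class modulo $d$. Thus $Q,zQ,\dots,z^{d-1}Q$ is an
orthonormal basis of $\mathcal V:=Q\,\PP_{d-1}\subset\PP_{N-1}$, and
$\|\tilde Qf\|=\|\tilde Q\|\|f\|$ for $f\in\PP_{d-1}$.

2.\ Let $\ell_0(F)$ be the coefficient of $z^{r-1}$ in the remainder of $F$ modulo
$Q$. The form $\ell_0(pq)$ is nondegenerate on $\C[z]/(Q)$, so its Hankel matrix
$\bH_0$ has rank $r$ and kernel $\mathcal V$. Put $a:=d/2=2k+1$. Choose a real
functional $\ell_1$ on $\PP_{2N-2}$, with Hankel matrix $\bH_1$, such that for
$0\le j\le2d-2$
\[
 \ell_1(Q^2z^j)=\begin{cases}1,&j=a-1,\\ -1,&j=3a-1,\\ 0,&\text{otherwise}.\end{cases}
\]
In the above basis, the compression of $\bH_1$ to $\mathcal V$ is
$\mathbf D:=\diag(\bJ_a,-\bJ_a)$. Consider $\bH(t):=\bH_1+t\bH_0$ for
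$t\to\infty$, in block form with respect to $\mathcal V^\perp\oplus\mathcal V$.
The inverse of its upper left block tends to zero, so the Schur complement of this
block tends to $\mathbf D$. Subtracting the Schur complement from the lower right
block leaves a matrix of rank $r$. Hence $0<\sigma_r(\bH(t))\le1+o(1)$.

3.\ Assume that the assertion fails for all these matrices. Then there are Hankel
matrices $\bE(t)$ with $\|\bE(t)\|_2\le\kappa(1+o(1))$ and
$\rank(\bH(t)-\bE(t))\le r+k$. Along a subsequence they converge to a Hankel
matrix $\bE$ with $\|\bE\|_2\le\kappa$. The Schur complements of $\bH(t)-\bE(t)$
have rank at most $k$ and converge to $\mathbf D-\bE_{\mathcal V}$, where
$\bE_{\mathcal V}$ is the compression of $\bE$ to $\mathcal V$. Thus
$\rank(\mathbf D-\bE_{\mathcal V})\le k$.

Let $\mathbf\Delta$ be the lower right minus the upper left $a\times a$ block of
$\bE_{\mathcal V}$. Then $-2\bJ_a-\mathbf\Delta$ has rank at most $2k<a$, which
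forces $\|\mathbf\Delta\|_2\ge2$. On the other hand, let $\ell_\bE$ be the
functional of $\bE$. Since $Q^2(z^d-1)=Q\tilde Q\,(1+z^d)$, we find for
$f_1,f_2\in\PP_{a-1}$
\[
 f_1^T\mathbf\Delta f_2=\ell_\bE\big(Q^2(z^d-1)f_1f_2\big)
 =(\tilde Qf_1)^T\bE\,(Qf_2)+(z^a\tilde Qf_1)^T\bE\,(z^aQf_2).
\]
Therefore $\|\mathbf\Delta\|_2\le2\kappa\tan\frac\theta2<2$, a contradiction.
\end{proof}

\begin{corollary}
The estimates \eqref{orders} hold for all $N\ge2$ and $0\le k<N$.
\end{corollary}

\begin{proof}
The upper bounds are \eqref{frob} and Theorem \ref{trade}. The example $\bH=\bJ_N$
with $r=0$ shows that both constants are at least $1$. With
$L=\lfloor N/(4k+2)\rfloor$ and $\cot\frac\pi{2L}\ge\frac L2$ for $L\ge2$, Theorem
\ref{lower} gives
\[
 \kappa_2(N,k)\ge\max\Big\{1,\frac L2\Big\}\ge\frac{L+1}3\ge\frac N{12k+6}.
\]
For $k=0$ and $N\ge4$, the matrices of Theorem \ref{lower} have $r=N-2$, so that
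$\sum_{j\ge r}\sigma_j^2\le2\sigma_r^2$. Hence
$\kappa_F(N)\ge N/(6\sqrt2)\ge N/9$. For $N\le3$ this bound is trivial.
\end{proof}

\begin{remark}
Since $\|\bH-\bH'\|_2\le\sum_j|h_j-h'_j|$, Theorem \ref{lower} with $k=0$ provides,
for every $N\ge4$, sequences whose best root mean square error is at least
$\sigma_r/12$. Thus \eqref{rms} is optimal up to the constant. In particular, it
becomes false if the normalizing factor $1/(2N-1)$ is omitted. Applying Corollary
\ref{cadzow} to the truncated singular value decompositions of the same matrices
shows that the order $N$ is optimal there as well.
\end{remark}

\section*{Conclusion and Outlook}

The first neglected singular value of a square Hankel matrix bounds, up to an
absolute constant, the root mean square error attainable with exactly $r$
exponentials. This gives a rigorous basis for choosing the model order from the
singular values, whatever the configuration of the nodes. In the Frobenius and
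spectral norms, the Hankel constraint costs a factor of order $N$ in the worst
case, and in the spectral norm $k$ additional terms reduce this factor to
$N/(k+1)$.

Several questions are left open. We do not know whether the logarithm in
\eqref{sup} is necessary. The extremal matrices for $k=0$ have $r=N-2$, and for
$r$ much smaller than $N$ we expect smaller constants in the matrix norms,
depending on $r$ only. Our approximants are complex even for real data, because
Lemma \ref{rand} needs a complex random matrix. Their real parts satisfy the same
error bounds but may have twice the rank. Finally, the proof uses the symmetry of
$\bH$ and does not cover rectangular matrices.

\end{document}
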